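# Blockwise Synthesis of Nonblocking Modular Supervisors along Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency graphs can reduce the effort of supervisor synthesis for product systems with state-based requirements. The existing reduction joins each cycle of the graph with all components that depend on it, so its partial control problems can be as large as the original one. This paper shows that the maximally permissive nonblocking supervisor is obtained with one synthesis step per strongly connected component, or block, of the graph. It is assumed that each event has at most one requirement, given in disjunctive normal form. Each step involves one block and summaries of earlier steps. The summaries disappear if the components are *homing*, meaning that every marked state is initial or leads to the initial state by uncontrollable events. Synthesis then takes polynomial time for blocks of bounded size. Two lower bounds, free of complexity-theoretic assumptions, delimit this result. For homing components, a class of dependency graphs admits polynomial-time synthesis only if its blocks are bounded. Admitting one copy of any strongly connected non-homing automaton makes the decisions of the supervisor EXPTIME-complete, even if the graph has a single cycle, of length two.

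## 1. Introduction

Supervisors for locks, tunnels, and production lines coordinate hundreds of components. Supervisory control theory (Ramadge and Wonham, 1987) derives such a supervisor from models of the plant and the requirements, and guarantees that it is safe, controllable, nonblocking, and maximally permissive. For modular models this is expensive: synthesis is NP-hard (Gohari and Wonham, 2000), and verifying nonblockingness is PSPACE-complete (see Masopust, 2017). It is therefore useful to know which model properties make synthesis easy.

Goorden et al. (2021), extending Goorden and Fabian (2019), gave such properties under the name **RCNMS**. If an **RCNMS** problem has an acyclic dependency graph, it needs no synthesis. Their main theorem treats cyclic graphs. Each strongly connected component with a cycle is extended with all vertices from which it can be reached, overlapping extensions are merged, and a supervisor is synthesized for each resulting set. The extension can be costly. In their tunnel model, five strongly connected components grow into one problem with 157 plant models and about $10^{87}$ states.

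This paper makes three contributions. All concern product systems with at most one requirement per event, in disjunctive normal form.

First, the extended sets are replaced by one local problem per strongly connected component, here called a block (Theorem 1). Components need not be strongly connected, and requirements may concern uncontrollable events. For **RCNMS** problems, no local problem has more states than the partial problem of Goorden et al. (2021) that contains its block. The local problems also decide exactly whether synthesis can be skipped.

Second, for homing components each local problem consists of its block alone (Theorem 2). This covers all models in which only initial states are marked. The cost is then exponential only in the size of the largest block, which can be an exponential improvement. For arbitrary markings, the same cost suffices for the most permissive supervisor that keeps the initial state recoverable (Corollary 1).

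Third, the limits of this polynomial-time result are determined. For every fixed dependency graph whose largest block has $k$ vertices, with $k$ large enough, the exponent of the running time must be proportional to $k$ (Theorem 3). Moreover, no strongly connected non-homing automaton can be added to the admitted components (Theorem 4).

Related work includes the symmetry reduction of dependency graphs by Moormann et al. (2020); no symmetry is assumed here. Alternating local synthesis with abstraction is the principle of compositional synthesis (Flordal et al., 2007; Mohajerani et al., 2014), and Theorem 1 follows that principle. Its abstraction is the collapse of end components known from Markov decision processes (de Alfaro, 1997). What is added is an order of composition with size guarantees, a condition on components under which the abstractions become trivial, and the lower bounds.

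Similar graphs are studied in planning and in Boolean networks. Helmert (2006) treats acyclic causal graphs with strongly connected variables. Chen and Giménez (2010) show that reversible planning is tractable for bounded strongly connected components, with a conditional converse. Mizera et al. (2017) compute attractors block by block. These settings do not distinguish controllable from uncontrollable events. In planning, reversibility is also an assumption on the given system, whereas in Theorem 2 the given system may block and reversibility results from synthesis. Jonsson et al. (2013) prove that planning with acyclic causal graphs is PSPACE-complete, and Theorem 4 is a counterpart for control.

Section 2 introduces the notation. Section 3 presents the general reduction, Section 4 treats homing components, and Section 5 states the lower bounds. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

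## 2. Preliminaries

### 2.1. Automata and requirements

A component $P$ is a deterministic finite automaton with state set $Q_P$, a partial transition function, an initial state, and a set of marked states. Each event is controllable or uncontrollable. A component is *strongly connected* if each of its states can be reached from every other.

A *product system* $\mathcal P$ is a finite set of components with disjoint alphabets. Its state set is $Q=\prod_P Q_P$, and a transition moves only the component that owns the event. A state is initial (marked) if all its coordinates are initial (marked).

A requirement has the form $\sigma$ **needs** $C_\sigma$. The condition $C_\sigma$ is a disjunction of conjunctions of literals $P\in U$, with $U\subseteq Q_P$. The usual literals $P.q$ and $\neg P.q$ are special cases. An event without a requirement has condition **T**. A transition is *permitted* if its source state satisfies the condition of its event, and $\mathcal P\parallel\mathcal R$ is the plant with only the permitted transitions.

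Throughout, a *control problem* $CP=(\mathcal P,\mathcal R)$ is a product system with at most one such requirement per event. The length of its description is $N$.

A control problem satisfies **RCNMS** if, in addition:

- each component is strongly connected and has a marked state;
- only controllable events have requirements;
- each condition is a nonempty disjunction of satisfiable conjunctions, each of which consists of literals $P.q$ or $\neg P.q$ and mentions no component twice.

### 2.2. Supervisory control theory

A *supervisor* is an automaton whose synchronous composition with the plant has three properties. It uses only permitted transitions, it disables no uncontrollable event of the plant, and it can reach a marked state from each reachable state. A supervisor is *maximally permissive* if its closed-loop language contains that of every supervisor.

The standard description by sets of states is used. A set $Z\subseteq Q$ is *valid* if:

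- **(V1)** every uncontrollable plant transition from a state of $Z$ is permitted and ends in $Z$;
- **(V2)** from every state of $Z$, a permitted path inside $Z$ leads to a marked state.

Let $\mathrm{Reach}(Z)$ be the set of states reached from the initial state by permitted paths inside $Z$. It is empty if $Z$ does not contain the initial state, and it is valid if $Z$ is valid. Unions of valid sets are valid. Hence there is a largest valid set $Z$ with $\mathrm{Reach}(Z)=Z$, denoted by $K(CP)$.

The plant states visited under any supervisor form a valid set that equals its reachable part, so they lie in $K(CP)$. Conversely, if $K(CP)$ is nonempty, the restriction of $\mathcal P\parallel\mathcal R$ to $K(CP)$ is a supervisor. So a supervisor exists exactly if $K(CP)\ne\emptyset$, and this restriction is then maximally permissive.

The problem *needs no synthesis* if $K(CP)=\mathrm{Reach}(Q)$, i.e., if $\mathcal P\parallel\mathcal R$ is already controllable and nonblocking.

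### 2.3. Dependency graphs

The *dependency graph* has the components as vertices. It has an edge from the owner of $\sigma$ to each component mentioned in $C_\sigma$. If $\sigma$ is uncontrollable, the reverse edges are added too. Parallel edges are identified. For **RCNMS** problems this is the graph of Goorden et al. (2021).

A *block* is a strongly connected component of this graph, possibly a single vertex. The blocks are numbered $B_1,\dots,B_r$ such that every edge from $B_j$ ends in some $B_i$ with $i\le j$. A set $D$ of components is *closed* if no edge leaves it. Its components and the requirements on their events then form a control problem $CP_D$.

The *extended set* of a block with a cycle consists of all vertices with a path to that block. A self-loop counts as a cycle here, since it can cause blocking. Merging overlapping extended sets gives disjoint *regions*. Theorem 3 of Goorden et al. (2021) states that, under **RCNMS**, it suffices to synthesize one supervisor per region, with the literals about other components replaced by **T**.

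## 3. Sectionalizing Control Problems into Blocks

This section first describes how a closed set is replaced by a summary. This operation is then applied to the blocks in turn.

### 3.1. Contraction

The other components cannot hinder a closed set, but they may have to wait for it. What matters to them is which states it can visit without losing future options. Mutual reachability does not capture this. A supervisor may have to avoid one state of a cycle because an uncontrollable event leaves the cycle there.

Let $D$ be closed and let $K=K(CP_D)$ be nonempty. An *end component* is a nonempty set $E\subseteq K$ that no uncontrollable transition leaves, and whose states are mutually reachable by permitted paths inside $E$. The union of two intersecting end components is an end component, so the maximal ones are disjoint. The *modes* of $K$ are the maximal end components and the singletons of all remaining states. The mode of $x$ is written $[x]$.

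**Definition 1 (Contraction).** The *summary* $M_D$ is the automaton whose states are the modes of $K$. Its initial state is the mode of the initial state, and a mode is marked if it contains a marked state. For distinct modes $\mu$ and $\mu'$, it has a controllable (uncontrollable) transition from $\mu$ to $\mu'$ if a permitted controllable (uncontrollable) transition leads from a state of $\mu$ to a state of $\mu'$. Each of these transitions has a fresh event without a requirement.

The problem $CP/D$ is obtained by replacing $D$ and its requirements by $M_D$. In each remaining conjunction that mentions $D$, the literals about $D$ are replaced by one literal $M_D\in U$. Here $U$ is the set of modes containing a state that satisfies all those literals.

If there is only one mode, it is marked and has no transitions. In that case $M_D$ is omitted and each new literal is replaced by its truth value.

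### 3.2. Control problem reduction

Starting from $CP^0=CP$, the following steps are performed for $j=1,\dots,r$.

1. Let $D_j$ consist of $B_j$ and the summaries mentioned in the current conditions of the events of $B_j$. The *local problem* is $LP_j=(CP^{j-1})_{D_j}$.
2. Compute $K_j=K(LP_j)$, and stop if it is empty.
3. Set $CP^j=CP^{j-1}/D_j$.

Each step gives a table that maps the states in $K_j$ to their modes. A plant state is evaluated by consulting the tables in order. Table $j$ receives the states of $B_j$ and the modes returned for the summaries in $D_j$. The plant state is *accepted* if, for every $j$, this tuple lies in $K_j$.

The following theorem shows that the tables represent the supervisor exactly, with no backtracking and no check for conflicts. It is proven in Appendix A.

**Theorem 1 (Blockwise synthesis).** *Let $CP$ be a control problem.*

1. *A supervisor exists if and only if no $K_j$ is empty. In that case $K(CP)$ is the set of accepted states, so allowing exactly the permitted transitions into accepted states gives the maximally permissive supervisor.*
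2. *$CP$ needs no synthesis if and only if none of the local problems needs synthesis.*
3. *The tables are computed, and a state is evaluated, in time polynomial in $N$ and in the largest number of states of a local problem.*
4. *Suppose that $CP$ satisfies **RCNMS**. If $B_j$ lies in no region, then $LP_j$ is a single unrestricted component, needs no synthesis, and has one mode. If $B_j$ lies in a region $\mathcal W$, then $LP_j$ has at most $\prod_{P\in\mathcal W}|Q_P|$ states.*

## 4. Modular Supervisors for Models with Homing Components

### 4.1. Characteristics of models

Marking is often used to express that a component must be able to return to its rest position, which is also the position in which it starts. The following property slightly generalizes this practice.

**Definition 2 (Homing).** A component is *homing* if from each marked state a string of uncontrollable events, possibly empty, leads to the initial state.

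A component whose only marked state is its initial state is homing. So is a strongly connected sensor, which has only uncontrollable events, whatever its marking. The property is checked per component and does not involve the requirements.

### 4.2. Properties

A block of homing components may well deadlock under its requirements. After synthesis, however, it can always reach a marked state, and no supervisor can then prevent a return to the initial state. The controlled block therefore has one mode, and its summary is omitted.

In this situation $LP_j$ has a simple description. A conjunction in a condition of $B_j$ is discarded if, for some $i<j$, no state of $K_i$ satisfies its literals about $B_i$. In the other conjunctions, all literals about earlier blocks are erased. Let $S_j$ be the maximally permissive supervisor of $LP_j$, with state set $K_j$. The proof of the next theorem is in Appendix B.

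**Theorem 2 (Homing components).** *Let $CP$ be a control problem in which every block with an incoming edge from another block consists of homing components. If $CP$ satisfies **RCNMS**, this is required only for blocks inside regions. Then every local problem consists of its block alone. If no $K_j$ is empty, then*
$$K(CP)=K_1\times\dots\times K_r,$$
*and $\mathcal P\parallel\mathcal R\parallel S_1\parallel\dots\parallel S_r$ is a maximally permissive supervisor. If components have at most $m$ states and blocks have at most $k$ components, the computation takes time $m^{O(k)}N^{O(1)}$.*

Goorden et al. (2021) also ask what can be achieved if maximal permissiveness is relaxed. Call a supervisor *reversible* if the closed loop can always bring the plant back to its initial state. Let $CP^\circ$ be $CP$ with exactly the initial states marked, so that Theorem 2 applies to $CP^\circ$.

**Corollary 1 (Arbitrary markings).** *A control problem $CP$ has a reversible supervisor if and only if $K(CP^\circ)$ contains a marked state of $CP$. In that case the restriction of $\mathcal P\parallel\mathcal R$ to $K(CP^\circ)$ is the most permissive reversible supervisor. The test and the modular construction take time $m^{O(k)}N^{O(1)}$.*

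## 5. Limits of Sectionalizing

Theorem 2 gives polynomial time under two conditions: the blocks are bounded and the components are homing. This section considers each in turn. Running times refer to deterministic multitape Turing machines.

One might hope that sparse blocks, such as long rings, can be split further. However, the components of any block can pass a token around and thereby act as one memory. This leads to the following theorem, proven in Appendix C.

**Theorem 3 (Block size).** *There is a constant $k_0$ with the following property. Let $H$ be a directed graph whose largest block has $k\ge k_0$ vertices. For **RCNMS** problems with dependency graph $H$ in which exactly the initial states are marked, the existence of a supervisor cannot be decided in time $O(N^{k/5})$.*

*Consequently, for control problems with homing components and dependency graphs from a class $\mathcal H$, existence can be decided in polynomial time if and only if the block sizes in $\mathcal H$ are bounded.*

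The homing property may look stronger than necessary. However, any strongly connected component that violates it can be used to build a switch that works only once. Such a switch lets an acyclic collection of homing components carry out an exponentially long computation. The proof is in Appendix D.

**Theorem 4 (One non-homing component).** *Fix any strongly connected automaton $A$ that is not homing. Consider the **RCNMS** problems in which one component is $A$, all other components have exactly their initial state marked, and the dependency graph has a single cycle, of length two. For these problems, it is EXPTIME-complete to decide whether the maximally permissive supervisor allows a given string of three events. Hardness holds for instances in which a supervisor exists.*

Since $\mathrm P\ne\mathrm{EXPTIME}$, no representation of this supervisor can be both constructed and evaluated in polynomial time.

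## 6. Examples

In this section all events are controllable. Unless stated otherwise, a component has states 0 and 1, events *up* and *down* between them, and 0 as its initial and only marked state.

### 6.1. The example behind the extended sets

Goorden et al. (2021, Figure 5) motivate their regions with six components. Each of $P_1,P_2$ may go up only if the other is at 1, and likewise for $P_3,P_4$. Component $P_5$ may go down only if $P_2$ or $P_3$ is at 1. Component $P_6$ may go up only if $P_5$ is at 0. There is one region, with 64 states.

Theorem 2 gives local problems with 4, 4, 2, and 2 states. First, $K_1=K_2=\{00\}$. The condition for $P_5$ to go down then becomes false, so $K_3=\{0\}$. Finally, $K_4=\{0,1\}$.

### 6.2. A line of stations

Consider $n$ stations, where station $i$ has actuators $P_i$ and $P_i'$. Each actuator may go down only if its partner is at 0. For $i>1$, each may go up only if $P_{i-1}.1\vee P'_{i-1}.1$. Synthesis is needed, because a station cannot leave state 11.

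The whole line is one region, so the earlier reduction leaves a problem with $4^n$ states. Theorem 2 gives $n$ problems with four states, each with $K_i=\{00,01,10\}$.

### 6.3. A line with a setup phase

Add a component $P_0$ with two marked states and a single transition, from its initial state *setup* to *run*. Let each $P_i$ go down if $P_i'.0\vee P_0.\mathit{setup}$. The new component is neither homing nor strongly connected, but Theorem 1 applies.

Each station is processed together with a two-state summary. The local problem has eight states, of which seven remain, and these again form two modes. The tables represent
$$\{\mathit{setup}\}\times\{00,01,10,11\}^n\ \cup\ \{\mathit{run}\}\times\{00,01,10\}^n .$$
This set is not a product, so the conclusion of Theorem 2 fails here, while the local problems stay small.

## 7. Conclusion

For product systems with at most one requirement per event, in disjunctive normal form, synthesis can follow the blocks of the dependency graph. With homing components, each block is treated alone, and later blocks only need to know which conjunctions it can satisfy. The resulting polynomial-time guarantee fails for every class of graphs with unbounded blocks, and for every additional strongly connected component type that is not homing.

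The results are theoretical. The method has not been implemented, and the published industrial models have not been checked for the homing property. Measuring the size of the summaries on those models is a natural next step. Another is to find restrictions on the requirements that make large blocks tractable, since by Theorem 3 restrictions on their graph structure alone cannot do so.

## References

- Adachi, A., Iwata, S., Kasai, T., 1984. Some combinatorial game problems require $\Omega(n^k)$ time. J. ACM 31.
- Chandra, A.K., Kozen, D.C., Stockmeyer, L.J., 1981. Alternation. J. ACM 28.
- Chen, H., Giménez, O., 2010. Causal graphs and structurally restricted planning. J. Comput. Syst. Sci. 76.
- de Alfaro, L., 1997. Formal verification of probabilistic systems. Ph.D. thesis, Stanford University.
- Flordal, H., Malik, R., Fabian, M., Åkesson, K., 2007. Compositional synthesis of maximally permissive supervisors using supervision equivalence. Discrete Event Dyn. Syst. 17.
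- Gohari, P., Wonham, W.M., 2000. On the complexity of supervisory control design in the RW framework. IEEE Trans. Syst. Man Cybern. B 30.
- Goorden, M., Fabian, M., 2019. No synthesis needed, we are alright already. IEEE CASE.
- Goorden, M., van de Mortel-Fronczak, J., Reniers, M., Fabian, M., Fokkink, W., Rooda, J., 2021. Model properties for efficient synthesis of nonblocking modular supervisors. Control Eng. Pract. 112, 104830. arXiv:2007.05795.
- Hartmanis, J., Stearns, R.E., 1965. On the computational complexity of algorithms. Trans. Amer. Math. Soc. 117.
- Helmert, M., 2006. The Fast Downward planning system. J. Artif. Intell. Res. 26.
- Hennie, F.C., Stearns, R.E., 1966. Two-tape simulation of multitape Turing machines. J. ACM 13.
- Jonsson, A., Jonsson, P., Lööw, T., 2013. When acyclicity is not enough: limitations of the causal graph. ICAPS.
- Lamport, L., 1977. Concurrent reading and writing. Commun. ACM 20.
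- Masopust, T., 2017. Complexity of verifying nonblockingness in modular supervisory control. arXiv:1703.05011.
- Mizera, A., Pang, J., Qu, H., Yuan, Q., 2017. Taming asynchrony for attractor detection in large Boolean networks. arXiv:1704.06530.
- Mohajerani, S., Malik, R., Fabian, M., 2014. A framework for compositional synthesis of modular nonblocking supervisors. IEEE Trans. Autom. Control 59.
- Moormann, L., van de Mortel-Fronczak, J., Fokkink, W., Rooda, J., 2020. Exploiting symmetry in dependency graphs for model reduction in supervisor synthesis. IEEE CASE.
- Ramadge, P.J., Wonham, W.M., 1987. Supervisory control of a class of discrete event processes. SIAM J. Control Optim. 25.

## Appendix A. Proof of Theorem 1

Four lemmas on a single contraction are proven first. Let $D$ be closed and $K=K(CP_D)$. States of $CP$ are written $(x,y)$, where $x$ is a state of $D$ and $y$ belongs to the state set $Y$ of the other components.

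Closedness has two consequences. The conditions of the events of $D$ depend only on $x$. The conditions of the uncontrollable events outside $D$ do not mention $D$, since otherwise a reverse edge would leave $D$.

**Lemma 1.** $K(CP)\subseteq K\times Y$.

*Proof.* A permitted path of $CP$ projects to a permitted path of $CP_D$, and initial and marked states project to such states. An uncontrollable transition of $CP_D$ from $x$ is also available from $(x,y)$, with the same condition. Hence the projection of $K(CP)$ is valid and equals its reachable part, so it is contained in $K$. ∎

For the next three lemmas let $K\ne\emptyset$, and let $Q'$ be the state set of $CP/D$. Define the surjection $\pi:K\times Y\to Q'$ by $\pi(x,y)=([x],y)$. It preserves the initial state, and a state of $Q'$ is marked exactly if it has a marked preimage.

For an event $\sigma$ outside $D$, let $C'_\sigma$ be its condition in $CP/D$. Existential quantification distributes over disjunction, so
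$$C'_\sigma(\mu,y)\iff \exists x\in\mu:\ C_\sigma(x,y). \tag{A.1}$$

**Lemma 2.** *Let $Z'\subseteq Q'$.*

*(a) The ends of a permitted transition inside $K\times Y$ are mapped by $\pi$ to one state or to the ends of a permitted transition.*

*(b) If a permitted path inside $Z'$, possibly empty, leads from $z$ to $z'$, then permitted paths inside $\pi^{-1}(Z')$ lead from every preimage of $z$ to every preimage of $z'$.*

*(c) $\mathrm{Reach}(\pi^{-1}(Z'))=\pi^{-1}(\mathrm{Reach}(Z'))$.*

*Proof.* Part (a) follows from Definition 1 for events of $D$, and from (A.1) for the other events.

For (b), the states of each set $\mu\times\{y\}$ are mutually reachable inside that set by events of $D$. It therefore suffices that each permitted transition of $CP/D$ is the image of some permitted transition. This holds by Definition 1 for events of $M_D$, and by (A.1) for the other events.

Part (c) follows from (a) and (b). ∎

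**Lemma 3.** $K(CP)=\pi^{-1}(K(CP/D))$.

*Proof.* Let $K'=K(CP/D)$. By Lemma 2, $\pi^{-1}(K')$ satisfies (V2) and equals its reachable part. For (V1), consider an uncontrollable transition from $(x,y)\in\pi^{-1}(K')$.

- Suppose that its event belongs to $D$. As $K$ is valid, the transition is permitted and leads to some $(x',y)$ with $x'\in K$. Either $[x']=[x]$, or $M_D$ has an uncontrollable transition from $[x]$ to $[x']$. In both cases $([x'],y)\in K'$.
- Otherwise, the event has the same condition and effect at $([x],y)$, and (V1) for $K'$ applies.

Thus $\pi^{-1}(K')\subseteq K(CP)$.

Conversely, $Z'=\pi(K(CP))$ is defined by Lemma 1. By Lemma 2(a), it satisfies (V2) and equals its reachable part. Consider an uncontrollable transition from $(\mu,y)\in Z'$, and choose $x\in\mu$ with $(x,y)\in K(CP)$.

- Suppose that its event belongs to $M_D$. Then an uncontrollable transition of $D$ leads from $\mu$ into the target mode. So $\mu$ is not an end component, and therefore $\mu=\{x\}$. That transition is thus available at $(x,y)$ and ends in $K(CP)$. The given transition is its image, and it is permitted because its event has no requirement.
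- Otherwise, the event has the same condition and effect at $(x,y)$, and (V1) for $K(CP)$ applies.

So $Z'$ is valid, which gives $Z'\subseteq K'$. ∎

**Lemma 4.** *$CP$ needs no synthesis if and only if neither $CP_D$ nor $CP/D$ needs synthesis.*

*Proof.* If $x$ is reachable in $CP_D$, then $(x,y_0)$ is reachable in $CP$, where $y_0$ is initial. By Lemma 1, if $CP$ needs no synthesis, then neither does $CP_D$.

Now assume that $CP_D$ needs no synthesis. Every reachable state of $CP$ then lies in $K\times Y$, so Lemma 2(c) gives $\mathrm{Reach}(Q)=\pi^{-1}(\mathrm{Reach}(Q'))$. By Lemma 3 and surjectivity of $\pi$, this set equals $K(CP)$ exactly if $\mathrm{Reach}(Q')=K(CP/D)$. ∎

*Proof of Theorem 1.* First, $D_j$ is closed in $CP^{j-1}$. The conditions of $B_j$ mention only $B_j$ and summaries in $D_j$. Summaries have no requirements. The condition of an uncontrollable event mentions only the block of its owner, so no reverse edge leaves $D_j$.

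*Parts 1 and 2.* If some $K_j$ is empty, Lemmas 1 and 3 give $K(CP)=\emptyset$. Both $CP$ and $LP_j$ then need synthesis.

Otherwise, $CP^r$ consists of summaries and has no requirements. An empty product is read as a single marked state. Every state of a summary is reachable and can reach a marked state, because this holds in the set $K_j$ from which it was built. The alphabets are disjoint, so $K(CP^r)$ is the entire state set of $CP^r$. Applying Lemma 3 for $j=r,\dots,1$ shows that $K(CP)$ is the set of states on which the successive maps $\pi$ are all defined. These are the accepted states. Part 2 follows in the same way from Lemma 4.

*Part 3.* The set $K_j$ is found by repeatedly deleting states that violate (V1) or (V2), and taking the reachable part. To find the maximal end components, repeatedly delete the states with an uncontrollable transition that leaves their current strongly connected component. No state of an end component is ever deleted, and the strongly connected components that remain are end components. Both computations are polynomial. A summary with $\nu$ states has at most $2\nu^2$ transitions, and contraction does not increase the number of literals. The bounds follow.

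*Part 4.* A block outside the regions is one vertex $P$ without a self-loop, and it mentions only blocks outside the regions. By induction, each of those has a single mode that contains all its states. Since conjunctions are satisfiable and disjunctions are nonempty, all conditions of $P$ become true. As $P$ is strongly connected and has a marked state, $K_j=Q_P$, and this set is an end component.

Finally, let the summary created in step $j$ *represent* $B_j$ and everything represented by the summaries in $D_j$. Summaries that are present simultaneously represent disjoint sets. Each has at most as many states as the product of the components it represents.

By induction, each summary that is not omitted represents a subset of one region. Indeed, if $B_j$ mentions such a summary, then in the original graph $B_j$ has an edge to a represented component. Hence $B_j$ lies in an extended set containing that component, and thus in the same region. Multiplying the state counts over $D_j$ gives the bound. ∎

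## Appendix B. Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *If all components of a control problem are homing and its set $K$ is nonempty, then $K$ has one mode.*

*Proof.* From any state of $K$, a permitted path inside $K$ leads to a marked state. From there, the components can be brought to their initial states one after another by uncontrollable events. By (V1), this path is permitted and stays in $K$. Every state of $K$ is reachable inside $K$ from the initial state, so all states of $K$ are mutually reachable. By (V1), $K$ is an end component. ∎

*Proof of Theorem 2.* Assume that $D_i=B_i$ for all $i<j$. An earlier block mentioned by $B_j$ has an incoming edge from another block. It has one mode by Lemma 5, or by Theorem 1(4) if it lies outside the regions of an **RCNMS** problem. Its summary was therefore omitted. Hence $D_j=B_j$, and $LP_j$ is as described in Section 4.2.

Table $j$ now tests only whether the state of $B_j$ lies in $K_j$. Theorem 1 gives the product formula and the time bound.

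Consider a permitted transition of $B_j$ from a state of $K_1\times\dots\times K_r$. It is also permitted in $LP_j$, because the current states of the earlier blocks witness the erased literals. So $S_j$ allows it exactly if it ends in $K_j$. The stated composition is therefore the restriction of $\mathcal P\parallel\mathcal R$ to $K(CP)$. ∎

*Proof of Corollary 1.* The plant states visited under a reversible supervisor form a set that is valid for $CP^\circ$ and equals its reachable part. This set is contained in $K(CP^\circ)$, and it contains a marked state of $CP$ by nonblockingness.

Conversely, $K(CP^\circ)$ satisfies (V1) and its states are mutually reachable. If it contains a marked state of $CP$, the restriction to it is a reversible supervisor, and it is the most permissive one by the previous paragraph. Since $K(CP^\circ)$ is a product, the test for a marked state is done per block. ∎

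## Appendix C. Proof of Theorem 3

Both lower bounds use the game on computation tables of Chandra et al. (1981). Obtaining fixed-exponent bounds from games and the time hierarchy follows Adachi et al. (1984).

Fix a deterministic Turing machine with one two-way infinite tape, and an input $w$ of length $n\ge1$. Let $c(t,p)$ be the content of cell $p\in\mathbb Z$ at time $t$, including the machine state if the head is there. A halting configuration is repeated forever. There are a finite alphabet $\Gamma$ and a function $f$, both independent of $w$, with
$$c(t,p)=f\big(c(t-1,p-1),\,c(t-1,p),\,c(t-1,p+1)\big).$$
The symbol $c(0,p)$ is blank unless $0\le p<n$. The machine is normalized such that, for any $T$ at least its running time, it accepts exactly if $c(T,0)$ is a fixed symbol $\mathit{acc}$.

A *claim* $(t,p,a)$ is true if $c(t,p)=a$. The game starts with $(T,0,\mathit{acc})$. In a *round*, the controller offers a triple $(a_{-1},a_0,a_1)$ that $f$ maps to $a$. The environment then chooses $d\in\{-1,0,1\}$, and the claim becomes $(t-1,p+d,a_d)$. For $t>0$ the following hold.

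- **(G1)** If the claim is true, offering the actual table entries makes all three possible new claims true.
- **(G2)** If the claim is false, every offer leaves a choice that makes the new claim false.

**Lemma 6.** *Let $H$ have a block with $k\ge2$ vertices, and let the machine run in time $O(n^{2k})$. From $w$ one can construct an **RCNMS** problem of size $O(n^4\log n)$, with dependency graph $H$ and exactly the initial states marked, that has a supervisor if and only if $w$ is accepted. The construction takes time $O(n^{c_0})$, where $c_0$ does not depend on $H$ or the machine.*

*Proof.* Let $T=\gamma n^{2k}$ bound the running time, with $\gamma$ a positive integer, and let $b=(\gamma+1)n^2$. Then $b\ge n$ and $b^k\ge T+n$.

**The program.** The game is run by a program with $k$ memory cells. Cell $i$ holds the $i$-th base-$b$ digits of $t$ and of $p\bmod b^k$, initially for $t=T$ and $p=0$. An instruction accesses one cell and updates a finite control, which holds $a$, the offer, $d$, and carries. The control is independent of $w$.

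Testing $t=0$, decrementing $t$, and adding $d$ to $p$ are done digit by digit. If no offer exists, the program ends in *lose*. At $t=0$, it ends in *win* if $a=c(0,p)$ and in *lose* otherwise. Since $|p|\le T$, the residue of $p$ is below $n$ exactly if $0\le p<n$. The last test thus needs only a zero test of the higher digits and one instruction on the lowest cell, into which $w$ is built.

**The components.** Assign one cell to each vertex of the block. Choose a sequence $(v_s)_{s\in\mathbb Z}$ of period $h$ that visits all vertices of the block, such that $v_s\ne v_{s-1}$ and $H$ has an edge from $v_s$ to $v_{s-1}$. A state of component $P_v$ consists of:

- the value of its cell;
- a stamp $s\bmod 2h$ with $v_s=v$;
- a message, which is a control state of the program, *win*, *lose*, or *idle*;
- a flag, *busy* or *resting*.

Suppose that $P_v$ is resting, and let $s$ be the next index after its stamp with $v_s=v$. For each message there is a controllable event that *receives step $s$*. It needs $P_{v_{s-1}}$ to be resting with stamp $s-1$ and that message. It copies the message, sets the stamp to $s$, and makes $P_v$ busy.

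A busy component *acts* by an event without a requirement, and then rests.

- If the message is a control state that addresses its cell, it executes the instruction. Offers are alternative controllable events, and the choices of $d$ are three uncontrollable events.
- If the message is *win* and the stamp is 0, or the message is *idle* and the stamp is not 0, it restores the initial cell value and sets the message to *idle*.
- If the message is *idle* and the stamp is 0, an uncontrollable event sets the message to the first control state of the program.
- In all other cases, the cell and the message are unchanged.

Events not declared uncontrollable are controllable. Initially, all messages are *idle*, each component has the stamp of its last visit in $(-h,0]$, and only $P_{v_0}$ is busy.

**Order of the steps.** Suppose that step $\tau$ was the last one received, that every component has the stamp of its last visit in $(\tau-h,\tau]$, and that all components other than $P_{v_\tau}$ are resting. A resting component waits for a stamp in $[\tau,\tau+h)$. Numbers from these two intervals are congruent modulo $2h$ only if both equal $\tau$. So only step $\tau+1$ can be received, and it can be received exactly when $P_{v_\tau}$ has acted.

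By induction, the components execute the program, branching only at offers and choices. After *win*, the token continues to stamp 0, and the next $2h$ steps restore the initial state. The initial state does not recur otherwise. In particular, it does not recur after *lose*.

**Correctness.** If $w$ is accepted, take all states visited when the controller follows (G1), under all choices of the environment. This set is valid and contains the initial state.

If $w$ is rejected, suppose that a valid set $Z$ contains the initial state. By (V1), it contains the start of the program, where the claim is false. Whenever $Z$ contains the start of a round with a false claim, (V2) forces it to contain a state in which an offer has been made and the environment chooses. By (V1) and (G2), it contains a successor with a false new claim. By (V2), it contains the unique continuation up to the next round or the final test. After at most $T$ rounds, $Z$ contains a state with message *lose*, which contradicts (V2).

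**Format and size.** Add a state $\bot$ to each $P_v$, with transitions to and from all its other states. Represent each vertex outside the block by a component with the single marked state $\bot$ and a self-loop. Every added transition of a component $P_v$ has its own controllable event. It needs the conjunction of $P_u.\bot$ over all out-neighbors $u$ of $v$ in $H$, if there are any.

No component of the block can be the first to enter $\bot$, so the argument above is unaffected. All components are now strongly connected, the dependency graph is exactly $H$, and **RCNMS** holds.

There are $O(b^2)$ states and transitions. There are constantly many receiving events, each with a disjunction of $O(b^2)$ state references, and all other conditions have constantly many literals. The size is therefore $O(n^4\log n)$. Listing the model takes time polynomial in $b$, with an absolute exponent. ∎

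*Proof of Theorem 3.* By the time hierarchy theorem (Hennie and Stearns, 1966), for each $k\ge2$ some language is decidable in time $O(n^k)$ but not in time $O(n^{0.9k})$. It is decidable on one tape in time $O(n^{2k})$ (Hartmanis and Stearns, 1965).

By Lemma 6, an algorithm with running time $O(N^{k/5})$ would decide this language in time $O\big(n^{c_0}+(n^4\log n)^{k/5}\big)$. For $k\ge k_0=\max(2,\lceil c_0/0.9\rceil)$ this is $O(n^{0.9k})$, a contradiction.

If the blocks in $\mathcal H$ are unbounded, this excludes every polynomial bound. If they are bounded, Theorem 2 applies. ∎

## Appendix D. Proof of Theorem 4

Fix a one-tape machine that decides an EXPTIME-complete language in exponential time. Choose $\ell\ge1$, polynomial in $n$, such that $T=2^\ell-1$ is at least $n$ and at least the running time. The game of Appendix C is used again. This time, the component that plays it cannot read the counters.

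### D.1. Construction

In every component other than $A$, only the initial state is marked and each transition has its own event. These events are controllable, except for the choices of $d$.

A *signal* is a set of states of one component, called *high*; the other states are *low*. A *pulse* is a maximal period during which the signal is high. A component *listens* to a signal if its transitions that need the signal high, called *receptions*, alternate with transitions that need it low. The number of receptions is then at most the number of pulses that have begun.

**Gate and switch.** Let $q_0$ be the initial state of $A$. Choose a marked state $q_m$ from which no uncontrollable string leads to $q_0$.

The gate $G$ has initial state $g_0$. Event *open* leads to $g_1$ and has no requirement. Event *close* leads back and needs $A.q_m$. Every controllable event of $A$ needs $G.g_1$. Such an event exists, because $A$ is strongly connected.

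The switch $W$ has initial state *off*. Event *arm* leads to *on* and needs $A.q_0\wedge G.g_0$. Event *stop* leads back and has no requirement.

**Doublers.** Let $F_0=W$, with high state *on*. For $1\le i\le\ell$, component $F_i$ is the cycle $0\to1\to2\to3\to4\to0$, with initial state 0 and high states 1 and 3. Transition $0\to1$ needs $F_{i-1}$ high, and $4\to0$ needs it low.

**Player.** The player listens to $F_\ell$ and has two signals, $\xi$ and $\eta$. It emits a pulse by passing through a high state into a low state. It first waits for $F_\ell$ to be high and then low, emits one $\xi$-pulse, and enters state $\mathit{claim}(\mathit{acc})$. From $\mathit{claim}(a)$ it can move to a final state $\mathit{done}(a)$, or play a round:

1. wait for $F_\ell$ to be high and then low;
2. offer a triple that $f$ maps to $a$;
3. let an uncontrollable event choose $d$;
4. emit $1+d$ pulses on $\xi$ and $1-d$ pulses on $\eta$, and enter $\mathit{claim}(a_d)$.

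After $\rho$ choices with sum $p$, the *current claim* is $(T-\rho,p,a)$. Here $a$ is the symbol chosen last, or $\mathit{acc}$ if $\rho=0$. The player stores neither $\rho$ nor $p$.

**Counters.** For $0\le i\le\ell$, component $X_i$ is the cycle $0\to1\to2\to3\to0$, with initial state 0 and high state 3. It listens to $X_{i-1}$, or to $\xi$ if $i=0$. The transitions from 0 and 2 need that signal high, and those from 1 and 3 need it low. It *shows* bit 1 in states 1 and 2, and bit 0 otherwise. Components $Y_0,\dots,Y_\ell$ are defined in the same way for $\eta$.

**Resets.** Each doubler, each counter, and the player also has a transition between every ordered pair of its states, which needs $W.\mathit{off}$. These transitions make the components strongly connected. They are unavailable while the switch is on, and all statements about listening refer to that period.

**Judge.** Every transition of the judge needs $W.\mathit{on}$. The judge leaves its initial state *idle* by event *enter*. It then reads a symbol $a$ by a transition that needs the player to be in $\mathit{done}(a)$. For $i=\ell,\dots,0$, in this order, it reads a bit $\beta_i$ by a transition that needs $X_i$ to show $\beta_i$ and $Y_i$ to show $1-\beta_i$. With $x=\sum_i\beta_i2^i$, it can return to *idle* exactly if $a=c(0,x-2^\ell)$.

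The judge remembers the bits read so far only while they form a prefix of one of $2^\ell,\dots,2^\ell+n-1$, since $c(0,x-2^\ell)$ is blank otherwise. It thus has polynomially many states. States that lie on no path from *idle* to *idle* are deleted, which makes it strongly connected. Event *enter* remains, because the test succeeds for $x=0$ and blank $a$.

Every condition expands into a polynomial-size disjunction of conjunctions of state references to distinct components. So **RCNMS** holds, and the construction takes polynomial time. Components $A$ and $G$ mention each other. Every other component mentions only components introduced before it, so there is no other cycle.

### D.2. Correctness

Let $z$ be the state reached by the permitted string *arm open enter*.

**Lemma 7.** *The set $Z_0$ of states in which the judge is idle is valid. On permitted paths from $z$, event arm never occurs.*

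*Proof.* Uncontrollable events have no requirements and do not move the judge, which gives (V1). For (V2), turn the switch off and reset the doublers, the counters, and the player. Then open the gate if it is closed, move $A$ to $q_m$, and close the gate.

After $z$, the gate returns to $g_0$ only when $A$ is in $q_m$. While the gate stays there, $A$ makes only uncontrollable moves and cannot reach $q_0$. So the condition of *arm* never holds. ∎

**Lemma 8.** *On a permitted path from $z$ along which the switch stays on, the player makes at most $T$ choices. If the judge returns to idle on this path, the current claim is true.*

*Proof.* Signal $F_0$ has one pulse, and each doubler emits at most two pulses per reception. So $F_\ell$ has at most $2^\ell$ pulses. Making $\rho$ choices takes $\rho+1$ receptions, hence $\rho\le T$.

Suppose that the judge returns to *idle*. The player is then in $\mathit{done}(a)$, where $a$ is the symbol read by the judge. It has emitted $\rho+1+p$ pulses on $\xi$ and $\rho-p$ pulses on $\eta$.

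The counters may move while they are read, but reading the highest bit first never overestimates them, as in Lamport (1977). Let $e_0(\tau)$ count the $\xi$-pulses begun up to moment $\tau$, and let $e_{i+1}(\tau)$ count those of $X_i$. If $X_i$ shows $\beta$ at moment $\tau$, it has made $2e_{i+1}(\tau)+\beta$ receptions. Therefore
$$e_i(\tau)\ge 2e_{i+1}(\tau)+\beta. \tag{D.1}$$
Let $\tau_\ell<\dots<\tau_0$ be the moments at which the bits are read. Then $e_\ell(\tau_\ell)\ge\beta_\ell$. Since the counts do not decrease, $e_i(\tau_i)\ge2e_{i+1}(\tau_{i+1})+\beta_i$ for $i<\ell$. Hence $e_0(\tau_0)\ge x$. The same argument applies to the $Y_i$, so
$$x\le\rho+1+p,\qquad 2^{\ell+1}-1-x\le\rho-p.$$
Adding these gives $2T+1\le2\rho+1$. Thus $\rho=T$, both inequalities are equalities, and $x=2^\ell+p$. The judge has therefore checked $a=c(0,p)$, which is the current claim. ∎

**Lemma 9.** *State $z$ belongs to a valid set if and only if $w$ is accepted.*

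*Proof.* Suppose that $w$ is accepted. With the switch on, moves of $F_1,\dots,F_i$ can produce $2^i$ complete pulses of $F_i$. For $i=1$, move from 0 to 4. Inductively, move $F_i$ from 0 to 4 whenever $F_{i-1}$ becomes high, and back to 0 whenever it becomes low. This sequence can be paused at any point.

Consider the following schedule from $z$. The switch stays on and the gate stays open. The doublers advance whenever the player is waiting for them. The player plays $T$ rounds according to (G1) and then moves to *done*. After each change of $\xi$ or $\eta$, the counters that can move do so, in order of increasing index. Between an offer and the choice of $d$, nothing else is scheduled.

No pulse is missed, so (D.1) holds with equality at the end. The counters then show the binary expansions of $2^\ell+p$ and $2^\ell-1-p$, which are complementary. The final claim is true, so the judge can return to *idle*.

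Take all states of this schedule, for all choices of $d$ and with $A$ in an arbitrary state, and add $Z_0$. The resulting set satisfies (V1) and (V2), and it contains $z$.

Now suppose that $w$ is rejected and that $z$ lies in a valid set $Z$. Call a permitted path from $z$ inside $Z$ *refuting* if the switch stays on, the judge is never idle, and the current claim at its end is false. The empty path is refuting. By Lemma 8, there is a refuting path with a maximal number of choices.

By (V2), this path can be extended inside $Z$ until the judge first becomes idle. The last transition needs the switch on, so by Lemma 7 the switch is on throughout. By Lemma 8, the claim at the end is true, so the extension contains a choice.

Cut the extension just before its first choice. The claim there is false, and its time is positive by Lemma 8. By (G2), some choice keeps the claim false, and by (V1) that choice stays in $Z$. This gives a refuting path with more choices, a contradiction. ∎

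*Proof of Theorem 4.* Monolithic synthesis shows membership in EXPTIME.

For hardness, the initial state and the states after *arm* and *arm open* lie in the valid set $Z_0$. In particular, a supervisor exists. Since unions of valid sets are valid, the maximally permissive supervisor allows *arm open enter* exactly if $z$ lies in a valid set. By Lemma 9, this holds exactly if $w$ is accepted. ∎
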